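\documentclass[11pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ent}{\mathsf{H}}
\newcommand{\vol}{\operatorname{vol}}

\begin{document}
\title{How Many Data Streams Does\\ Real Interference Alignment Need?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Real interference alignment approaches $K/2$ Degrees-Of-Freedom (DOF) on the real, time-invariant $K$-user Gaussian Interference Channel (GIC) by superposing more and more data streams. This paper asks what a fixed number of streams can achieve. The streams are independent uniform PAM symbols, whose sizes and scalings may depend arbitrarily on the channel and the power. The rate of a user is the single-letter mutual information between its input and output. All results hold for almost every channel. For three users, each allowed at least one stream, the answer is exact. One stream per user gives $5/4$ DOF. Any other allocation gives $(3n+1)/(2n+1)$, where $n$ is the largest integer such that the allocation contains $(n+1,n,n)$ in some order. This remains true if two users may use arbitrary input distributions. For $K$ users, $L$ streams per user give at most $2L$ DOF however large $K$ is, and one stream per user gives at least $4(K-3)/(3(K-2))$.
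\end{abstract}

\begin{IEEEkeywords}
Interference alignment, pulse amplitude modulation (PAM), Diophantine approximation, geometry of numbers.
\end{IEEEkeywords}

\section{Introduction}
\IEEEPARstart{A}{lignment} lets each of $K$ interfering users keep half of its DOF \cite{CJ}. In \cite{MOMK,MOMK2}, Motahari, Oveis-Gharan, Maddah-Ali, and Khandani proved this for almost all constant real channels by superposing PAM streams along rationally independent directions. For three users, their scheme attains $\frac{3n+1}{2n+1}$ DOF with $(n+1,n,n)$ streams; the case $n=1$ is in \cite{MOK}. The limit $\frac32$ is reached only as $n\to\infty$. It is natural to ask whether so many streams are needed, and whether ordinary PAM, with one stream per user, can beat time sharing at all.

Related questions have been studied for vector alignment. In \cite{BT}, the three-user DOF is found as a function of channel diversity, and \cite{LO} gives bounds for more users. In symmetric MIMO channels without symbol extensions, alignment gains at most a factor of two \cite{YGJK,BCT}. On the real line, \cite{EO,WSV,SB,Gul} study which channels have $K/2$ DOF, with no limit on the number of streams. Lattice schemes based on integer approximations of the gains appear in \cite{JV,OEN}. The closest converse is due to Niesen and Whiting \cite{NW}, who showed that the original lattice implementation of compute-and-forward has at most $2K/(K+1)$ DOF. Its transmitters do not adapt to the channel. Here they may, and this makes approximate alignment possible where exact alignment is not.

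Consider the channel $y_i=\sum_{j=1}^K h_{ij}x_j+z_i$ with constant real gains, unit-variance Gaussian noise, and independent inputs of power at most $P$. An \emph{$L$-stream input} is a sum of at most $L$ terms $T_lu_l$, where the $u_l$ are independent and uniform on the integers in $[-Q_l,Q_l]$. The real numbers $T_l$ and the positive integers $Q_l$ may depend on $P$ and on all gains. The value $L=\infty$ permits any input distribution. Put $R_i=I(x_i;y_i)$. Let $\underline r(L_1,\dots,L_K)$ and $\overline r(L_1,\dots,L_K)$ be the lower and upper limits, as $P\to\infty$, of
\[
\frac{\sup\,(R_1+\dots+R_K)}{\frac12\log P},
\]
where the supremum is over $L_j$-stream inputs $x_j$. We prove the following theorems.

\begin{theorem}\label{three}
Let $K=3$, and let $L_1,L_2,L_3\ge1$, not all infinite. For almost all channels,
\[
\underline r=\overline r=
\begin{cases}
\dfrac54 & \text{if } L_1=L_2=L_3=1,\\[2mm]
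\dfrac{3n+1}{2n+1} & \text{otherwise,}
\end{cases}
\]
where $n=\min\{\min_jL_j,\ \max_jL_j-1\}$.
\end{theorem}

Thus the scheme of \cite{MOMK} is optimal for every allocation except $(1,1,1)$, where a different mechanism gives $\frac54$. Moreover, a single PAM user limits the total to $\frac43$, whatever distributions the other two use.

\begin{theorem}\label{many}
Let $K\ge3$ and $1\le L<\infty$. For almost all channels,
\[
\overline r(L,\dots,L)\le 2L,\qquad
\underline r(1,\dots,1)\ge\max\Big\{\frac54,\ \frac{4(K-3)}{3(K-2)}\Big\}.
\]
\end{theorem}

\begin{remark}
The lower bounds are attained without coding. The upper bounds concern the rates $I(x_i;y_i)$, which dominate the hard-decision rates of \cite{MOMK,MOMK2,MOK}. They do not cover nonuniform streams or alignment across several channel uses. The exact DOF for $K\ge4$ is left open. For one stream it exceeds $\frac54$ when $K\ge19$.
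\end{remark}

\textbf{Notation}: Logarithms are natural, $M=\sqrt P$, and $\ell=\log M$. The distance from $x$ to $\Z$ is $\|x\|$. Constants in $O(\cdot)$, $\lesssim$, and $\asymp$ may depend on the channel, the numbers of streams, and the small parameters $\epsilon,\eta$. They never depend on $P$ or on the constellations. Summands of random variables are always independent.

\section{Alignment with Few Streams}
The three-user result rests on three ideas:
\begin{enumerate}
\item approximate alignment, obtained by factoring a rational approximation of a gain;
\item an entropy distance that measures misalignment;
\item a reduction that removes one stream at a time.
\end{enumerate}

We begin with an example. As shown in \cite{MOK}, rescaling inputs and outputs brings a three-user GIC with nonzero gains to the standard form
\begin{equation}\label{std}
\begin{aligned}
y_1&=G_1x_1+x_2+x_3+z_1,\\
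y_2&=G_2x_2+x_1+x_3+z_2,\\
y_3&=G_3x_3+x_1+G_0x_2+z_3,
\end{aligned}
\end{equation}
where $G_0=h_{13}h_{21}h_{32}/(h_{12}h_{23}h_{31})$. Let $x_j=T_ju_j$ with $|u_j|\le Q$ and $T_j\approx M/Q$. The interfering directions at the three receivers have ratios $T_3/T_2$, $T_1/T_3$, and $G_0T_2/T_1$. Their product is $G_0$, so in general they cannot all be rational. However, an error of $1/M$ in $G_0$ is hidden by the noise, and a fraction with denominator about $M^{1/2}$ has this accuracy. Suppose that such a fraction splits into three fractions with denominators about $M^{1/6}$. Then each receiver sees interference on a lattice of spacing $M^{5/6}/Q$. This leaves room for $Q$ desired points when $Q\approx M^{5/12}$, which suggests $\frac54$ DOF in total.

The first lemma supplies the factorization. Its proof uses the variance method for Dirichlet polynomials with a short factor, familiar from problems on almost all short intervals, cf.\ \cite{MR}. Approximation by \emph{sums} of rationals is studied in \cite{CK}.

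\begin{lemma}\label{prod}
Let $0<\eta<\frac16$. For almost every $g>0$ and all large $M\in\{2,4,8,\dots\}$, there are positive integers $a_i\asymp b_i\lesssim M^{1/6+\eta}$ such that
\[
\Big|g-\frac{a_1a_2a_3}{b_1b_2b_3}\Big|\lesssim M^{-1+\eta}.
\]
\end{lemma}

\begin{IEEEproof}
Put $q=\lceil M^{1/6}\rceil$, $N=\lceil M^\eta\rceil$, and $S_m(t)=m^{-1}\sum_{m<n\le2m}n^{it}$. We use two classical estimates \cite[Chs.~8, 9]{IK}. The Kusmin--Landau and van der Corput bounds give $|S_N(t)|\lesssim M^{-\gamma}$ for $N^{1/4}\le|t|\le M$, with $\gamma=\gamma(\eta)>0$. The mean value theorem gives $\int_{-M}^M|\sum_{n\le X}c_nn^{it}|^2dt\lesssim(M+X)\sum|c_n|^2$. The coefficients of $S_q^6$ are nonnegative, sum to $1$, and are at most $q^{-6}M^{o(1)}$ by the divisor bound. Hence $\int_{-M}^M|S_q|^{12}\le M^{o(1)}$.

Choose integers $a_i,b_i\in(q,2q]$ and $c,c'\in(N,2N]$ independently and uniformly. Then $Z=\log\frac{a_1a_2a_3c}{b_1b_2b_3c'}$ has characteristic function $\chi=|S_q|^6|S_N|^2$. Fix a real even Schwartz function $w$ whose transform $\hat w$ is supported in $[-1,1]$ and equals $1$ near $0$. Let
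\[
f(x)=\mathbb E\,[Mw(M(x-Z))]=\frac1{2\pi}\int\chi(t)\hat w(t/M)e^{-itx}dt .
\]
Write $f=f_1+f_2$, where $f_1$ comes from $|t|\le N^{1/4}$.

Comparison of sums with integrals gives $\chi(t)=|\int_1^2v^{it}dv|^8+O(|t|/N)$. The main term is $O((1+|t|)^{-8})$. Therefore $f_1$ converges uniformly to the density $F$ of a sum of four copies of $\log(v/v')$, with $v,v'$ independent and uniform on $[1,2]$. This density has a positive minimum $F_0$ on $[-1,1]$. By Plancherel's identity and the two estimates, $\int|f_2|^2\le M^{-4\gamma+o(1)}$. So $\{x\in[-1,1]:f(x)<F_0/2\}$ has measure $O(M^{-\gamma})$.

By the Borel--Cantelli lemma, almost every $x\in[-1,1]$ has $f(x)\ge F_0/2$ for all large dyadic $M$. Since $w$ decays rapidly, some value of $Z$ then lies within $M^{-1+\eta}$ of $x$. Take $x=\log(g/2^k)$ for a suitable fixed integer $k$, and absorb $c$, $c'$, and the power of two into $a_1,b_1$.
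\end{IEEEproof}

Once the interference is aligned, a standard measure argument shows that almost every direct gain separates the desired signal from it.

\begin{lemma}\label{sep}
Fix the cross gains. For each large dyadic $M$, let inputs $x_j=T_ju_j$ with $Q_j\le M$ be chosen without reference to the direct gains. Suppose that the interference at Receiver $i$ always lies within $O(1)$ of $\mathcal S+D\Z$, where $\mathcal S$ is finite, $D>0$, and for a fixed $\eta>0$
\begin{equation}\label{room}
|\mathcal S-\mathcal S|\Big(\frac{Q_i}{D}+\frac1{|T_i|}\Big)\lesssim M^{-\eta}.
\end{equation}
Then $R_i\ge\log Q_i-o(\ell)$ for almost every $h_{ii}$.
\end{lemma}

\begin{IEEEproof}
Restrict $h_{ii}$ to a bounded interval. For an integer $1\le u\le2Q_i$ and $s\in\mathcal S-\mathcal S$, the gains for which $h_{ii}T_iu$ is within $M^{\eta/2}$ of $s+D\Z$ have measure $O(M^{\eta/2}(D^{-1}+|T_iu|^{-1}))$. The sum over $u$ and $s$ is $O(M^{-\eta/2}\log M)$, which is summable over dyadic $M$. Thus, for almost every gain and large $M$, noiseless outputs with different $u_i$ are at least $M^{\eta/2}-O(1)$ apart. The symbol error probability tends to zero, and Fano's inequality applies.
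\end{IEEEproof}

We turn to the second idea. Let $\ent$ denote differential entropy, and let $J_W$ be uniform on $[-W,W]$. The data processing inequality $I(X;X+Y+Z)\le I(X;X+Y)$ yields the known inequality \cite{KM}
\begin{equation}\label{sub}
\ent(X+Z)+\ent(Y)\le\ent(X+Y)+\ent(Y+Z).
\end{equation}
Hence the following form of Ruzsa's distance obeys the triangle inequality:
\[
d(X,Y)=\ent(X+Y)-\tfrac12\ent(X)-\tfrac12\ent(Y).
\]
It is also nonnegative, symmetric, and invariant under a common dilation.

Take $Y$ and $Z$ in \eqref{sub} to be sums of boundedly many uniform or Gaussian noises, with comparable total variances. It follows that replacing one such noise by the other changes an entropy by $O(1)$. In particular, for fixed $c\ne0$ and uniformly in $X$ and $W$,
\begin{equation}\label{scale}
\ent(cX+J_W)=\ent(X+J_W)+O(1).
\end{equation}

To add constellations and remove streams from them, we need a slightly larger class than the $L$-stream inputs.

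\begin{definition}
A \emph{progression} of rank $n\ge0$ and width $W>0$ is a random variable $A=\varphi(u)+J_W$. Here $\varphi:\R^n\to\R$ is linear, and $u$ is uniform on the integer points of a compact, origin-symmetric convex body $B\subset\R^n$. Write
\[
[A]_\lambda=\varphi(\lambda B\cap\Z^n)+[-\lambda W,\lambda W],\qquad
B^0=\{v\in B:|\varphi(v)|\le W\},
\]
and $[A]=[A]_1$. We write $A\preceq A'$ if $[A]\subset[A']_{O(1)}$, and call $A,A'$ \emph{equivalent} if also $A'\preceq A$.
\end{definition}

All ranks below are bounded. A sum of boundedly many progressions becomes a progression, with the product body, when all noise terms but the widest are deleted. The deletion changes entropies by $O(1)$ and does not lower the maximum density, so we identify the two.

Let $\#B=|B\cap\Z^n|$. We use two standard facts \cite[Ch.~3]{TV}. First, for fixed $\lambda$, the set $\lambda B\cap\Z^n$ is covered by $O(1)$ translates of $B\cap\Z^n$. Hence $[A]_\lambda$ is covered by $O(1)$ translates of $[A]$. Second, $\#B\asymp\vol B$ if the integer points of $B$ span $\R^n$. Part (c) of the next lemma is a noisy version of the usual rank reduction for progressions \cite{TV}.

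\begin{lemma}\label{prog}
Let $A,A',Y$ be progressions.
\begin{enumerate}
\item[(a)] $e^{\ent(A)}\asymp\vol[A]\asymp W\,\#B/\#B^0$, and the density of $A$ is $O(e^{-\ent(A)})$.
\item[(b)] If $A\preceq A'$, then $\ent(A+Y)\le\ent(A'+Y)+O(1)$ and $d(A,A')=\frac12(\ent(A')-\ent(A))+O(1)$. In particular, equivalent progressions are at distance $O(1)$.
\item[(c)] If $B^0$ contains $m$ linearly independent integer vectors, then $A$ is equivalent to a progression of rank $n-m$.
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
(a) Take a maximal subset of $\varphi(B\cap\Z^n)$ with gaps larger than $2W$, and let $k$ be its size. Then $\vol[A]\asymp kW$. Adding the integer points of $B^0$ to $k$ chosen preimages gives distinct points of $2B$, so $k\,\#B^0\lesssim\#B$. An interval of length $4W$ contains $\varphi(u)$ for at most $\#(4B^0)\lesssim\#B^0$ integer points $u\in B$. Hence $\#B\lesssim k\,\#B^0$, and the density is $O(1/\vol[A])$. This also determines $\ent(A)$ up to $O(1)$.

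(b) The set $[A]+[Y]$ is covered by $O(1)$ translates of $[A']+[Y]$, and $[A]+[A']$ by $O(1)$ translates of $[A']$. Apply (a).

(c) Let $F$ be the real span of the $m$ vectors, and let $W'=\max\{W,\max_{B\cap F}|\varphi|\}$. Rounding coordinates in these vectors moves any point of $F$ to an integer point by an element of $\frac m2B^0$. Therefore $[-W',W']\subset[A]_{1+m/2}$.

By the Hahn--Banach theorem, $\varphi|_F$ has a linear extension $\psi$ with $|\psi|\le W'$ on $B$. Define $A'$ on the lattice $\Z^n/(\Z^n\cap F)$ by the image of $B$, the functional $\varphi-\psi$, and the width $W'$. Clearly $[A]\subset[A']_2$. Conversely, lift a lattice point in the image of $B$ to a real point $v\in B$. Rounding along $F$ gives an integer point $u\in v+\frac m2B^0$, and $|(\varphi-\psi)(v)-\varphi(u)|\le W'+mW/2$. Hence $[A']\subset[A]_{O(1)}$.
\end{IEEEproof}

For the third idea, fix $g\ne0$. A \emph{loop} is a sequence $Y_0,\dots,Y_s$ in which $Y_s$ has the law of $gY_0$. Its \emph{length} is $\Lambda=\sum_{k=0}^{s-1}d(Y_k,Y_{k+1})$. We say that $C$ \emph{lies on the loop} if, for some $k$,
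\begin{equation}\label{between}
d(Y_k,C)+d(C,Y_{k+1})\le d(Y_k,Y_{k+1})+O(1).
\end{equation}
In that case, the triangle inequality along $C,Y_{k+1},\dots,Y_s,gY_1,\dots,gY_k,gC$ gives
\begin{equation}\label{around}
d(C,gC)\le\Lambda+O(1).
\end{equation}
Any $Y_k$ that is a progression lies on the loop. So does any progression equivalent to one that lies on it.

From now on, $g$ satisfies the conclusion of Sprind\v{z}uk's theorem \cite{Spr}, as almost every real number does: for each $L$ and $\epsilon>0$, every nonzero integer polynomial $p$ of degree at most $L$, with coefficients bounded by $H$, satisfies
\begin{equation}\label{spr}
|p(g)|\gtrsim H^{-L-\epsilon}.
\end{equation}

The next lemma shows that a short loop always carries a progression of smaller rank. Its two reductions parallel the extension and contraction of subspaces in \cite{LO}. The remaining case is arithmetic.

\begin{lemma}\label{loop}
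Fix $s,L\ge1$ and $\epsilon>0$. Consider a loop in which $Y_0,\dots,Y_{s-1}$ are progressions of rank at most $L$ and common width $W$, with data $(B_k,\varphi_k)$. Let $V=\max\{W,\max_{k<s}\max_{B_k}|\varphi_k|\}$. Then either a progression of rank at most $L-1$ lies on the loop, or
\begin{equation}\label{long}
\log(V/W)\le(L+1+\epsilon)\Lambda+O(1).
\end{equation}
\end{lemma}

\begin{IEEEproof}
Replace $Y_s$ by the equivalent progression with $B_s=B_0$, $\varphi_s=g\varphi_0$, and width $W$. By Lemma \ref{prog}(c), we may assume that each $Y_k$ has rank $L$ and that $\#B_k^0=1$. Put
\[
\Gamma_k=\{(u,v)\in B_k\times B_{k+1}:|\varphi_k(u)-\varphi_{k+1}(v)|\le W\},
\]
$n_k=\#B_k$, and $N_k=\#\Gamma_k$. Let $F_k$ be the real span of the integer points of $\Gamma_k$. By Lemma \ref{prog}(a) and symmetry, $e^{\ent(Y_k)}\asymp Wn_k$ and $e^{\ent(Y_k+Y_{k+1})}\asymp Wn_kn_{k+1}/N_k$. Consequently,
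\begin{equation}\label{len}
e^{d(Y_k,Y_{k+1})}\asymp\frac{\sqrt{n_kn_{k+1}}}{N_k},\qquad
e^\Lambda\asymp\prod_{k=0}^{s-1}\frac{n_k}{N_k}.
\end{equation}

\emph{Case 1: some $F_k$ has dimension greater than $L$.} The sum $C=Y_k+Y_{k+1}$ satisfies \eqref{between} by Lemma \ref{prog}(b). By Lemma \ref{prog}(c), it is equivalent to a progression of rank $2L-\dim F_k<L$.

\emph{Case 2: some $F_k$ projects onto a proper subspace $F'$ of one factor.} The two factors are treated alike, so take the first. Let $C$ be the restriction of $Y_k$ to the lattice $\Z^L\cap F'$, and let it have $n'$ lattice points. Its rank is less than $L$, and the restriction loses no integer point of $\Gamma_k$. Hence
\[
e^{d(Y_k,C)}\asymp\sqrt{n_k/n'},\qquad e^{d(C,Y_{k+1})}\asymp\sqrt{n'n_{k+1}}/N_k .
\]
By \eqref{len}, $C$ lies on the loop.

\emph{Case 3: every $F_k$ projects isomorphically onto both factors.} Write $F_k\cap\Z^{2L}=\{(U_kw,U_k'w):w\in\Z^L\}$, with nonsingular integer matrices $U_k,U_k'$. Let $\Gamma_k'=\{w\in\R^L:(U_kw,U_k'w)\in\Gamma_k\}$. The integer points of both $\Gamma_k'$ and $B_k$ span $\R^L$, so $\vol\Gamma_k'\asymp N_k$ and $\vol B_k\asymp n_k$. Define a linear map $\Theta(t):(w_0,\dots,w_{s-1})\mapsto(v_0,\dots,v_{s-1})$ by
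\[
v_0=U_0w_0-tU'_{s-1}w_{s-1},\qquad v_k=U_kw_k-U'_{k-1}w_{k-1}\quad(1\le k<s).
\]
Then $p(t)=\det\Theta(t)$ is an integer polynomial of degree at most $L$. It is nonzero because $p(0)=\prod_k\det U_k$.

For bounded $t$, the map $\Theta(t)$ sends $\prod\Gamma_k'$ into a bounded dilate $\mathcal B$ of $\prod B_k$. Comparing volumes and using \eqref{len} gives $|p(t)|\lesssim e^\Lambda$. By interpolation at $t=0,\dots,L$, the coefficients of $p$ are $O(e^\Lambda)$. At $t=g$, the image also satisfies
\[
\Big|\sum_k\varphi_k(v_k)\Big|=\Big|\sum_k\big(\varphi_k(U_kw_k)-\varphi_{k+1}(U_k'w_k)\big)\Big|\le sW .
\]
This slab occupies a fraction $O(W/V)$ of $\mathcal B$, since $\gtrsim V/W$ disjoint translates of it fit in $2\mathcal B$. With \eqref{spr} we obtain
\[
e^{-(L+\epsilon)\Lambda}\lesssim|p(g)|\lesssim e^\Lambda\,W/V,
\]
which is \eqref{long}.
\end{IEEEproof}

Let $\Delta(A)=2\inf_{W>0}d(A,J_W)$. The following theorem is the main tool for the three-user converse. It says that a progression of small rank that nearly aligns with its dilate must be close to unstructured noise.

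\begin{theorem}\label{noise}
If $g$ satisfies \eqref{spr} and $\epsilon>0$, then every progression $A$ of rank at most $n$ satisfies
\[
\Delta(A)\le(n+\epsilon)\,d(A,gA)+O(1).
\]
\end{theorem}

\begin{IEEEproof}
We use induction on $n$. For $n=0$, we have $A=J_W$ and $\Delta(A)=O(1)$. For $n\ge1$, apply Lemma \ref{loop} to the loop $A,gA$, of length $\Lambda=d(A,gA)$.

Suppose that $C$ of rank at most $n-1$ lies on it. Then $C$ is within $\Lambda/2+O(1)$ of $A$ or of $gA$. Since $\Delta(gA)=\Delta(A)$, we get $\Delta(A)\le\Delta(C)+\Lambda+O(1)$. The induction hypothesis and \eqref{around} finish this case.

Otherwise \eqref{long} holds. Since $J_W\preceq A\preceq J_V$, Lemma \ref{prog}(b) gives
\[
\Delta(A)\le d(J_W,A)+d(A,J_V)=\tfrac12\log(V/W)+O(1)\le\tfrac{n+1+\epsilon}{2}\Lambda+O(1).
\]
This suffices because $n\ge1$.
\end{IEEEproof}

\section{Proof of the Main Theorems}

\subsection{System Model}
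We assume that all gains are nonzero. The supremum of $R=\sum_iR_i$ is monotone in $P$, so it suffices to let $M$ run through the powers of two. Put $X_j=x_j+J_1$ and $I_i=\sum_{j\ne i}h_{ij}X_j$. Replacing one noise by another, as after \eqref{sub}, gives
\begin{equation}\label{rate}
R_i=\ent(h_{ii}X_i+I_i)-\ent(I_i)+O(1).
\end{equation}
For the same reason, multiplying all inputs by one constant, or any noise by a constant, changes the rates by $O(1)$. We may therefore allow power $O(P)$ and put the links among Users 1, 2, and 3 in the form \eqref{std}. The required scalings depend only on the cross gains, and null sets of the new parameters correspond to null sets of channels.

If $x_j$ has at most $L<\infty$ streams, then $X_j$ is a progression of rank at most $L$ and width $1$. Its body is a box, on which $|\varphi|\le\sum_lQ_l|T_l|\lesssim M$.

\subsection{Three-user GIC: $\text{DOF}=\frac54$ is Achievable with One Stream}\label{ach3}
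The constellations are symmetric, so the sign of $G_0$ does not affect the set of interference values. Assume $G_0>0$, and apply Lemma \ref{prod} to $g=G_0$ with a small $\eta$. Choose
\[
T_2=M^{7/12+2\eta},\qquad T_3=\frac{a_1}{b_1}T_2,\qquad T_1=\frac{a_2}{b_2}T_3,\qquad Q_j=Q=\lfloor M^{5/12-3\eta}\rfloor .
\]
Each input has amplitude $O(M^{1-\eta})$. The interference terms are
\begin{align*}
x_2+x_3&=\frac{T_2}{b_1}(b_1u_2+a_1u_3),\\
x_3+x_1&=\frac{T_3}{b_2}(b_2u_3+a_2u_1),\\
x_1+G_0x_2&=\frac{T_1}{b_3}(b_3u_1+a_3u_2)+O(1).
\end{align*}
Each lies within $O(1)$ of a lattice of spacing $D\gtrsim M^{5/12+\eta}$. Thus \eqref{room} holds with $\mathcal S=\{0\}$, and each user attains $\frac5{12}-3\eta$ DOF for almost all direct gains. Letting $\eta\to0$ through a sequence proves $\underline r(1,1,1)\ge\frac54$.

Every other allocation in Theorem \ref{three} contains $(n+1,n,n)$ after relabeling the users, with $n\ge1$. For it, $\frac{3n+1}{2n+1}$ is achievable on almost all channels by \cite[Sec.~III-B]{MOMK} and \cite{MOMK2}.

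\subsection{Three-user GIC: The Matching Upper Bound}
Assume that $g=G_0$ satisfies \eqref{spr}. As in the vector setting of \cite{BT}, we follow the signals around the three receivers. Consider the loop
\[
Y_0=X_2,\qquad Y_1=X_3,\qquad Y_2=X_1,\qquad Y_3=G_0X_2,
\]
for which $Y_k+Y_{k+1}=I_{k+1}$. Its length is $\Lambda=\sum_i\ent(I_i)-\sum_j\ent(X_j)+O(1)$.

Suppose that all inputs have power $O(V^2)$, where $V\ge1$; the value $V=M$ is always allowed. By \eqref{rate}, $R_i\le\log V-\ent(I_i)+O(1)$. Revealing the other inputs gives $R_i\le\ent(X_i)+O(1)$. Adding these six inequalities yields
\begin{equation}\label{first}
2R+\Lambda\le3\log V+O(1).
\end{equation}

Next, let $C$ satisfy \eqref{between}. Put $i=k+1$, and let $j,l$ be the other two users. Revealing $x_i$ to Receiver $j$ gives $R_j\le\ent(h_{jj}X_j+h_{jl}X_l)-\ent(X_l)+O(1)$. Add $R_l\le\ent(X_l)+O(1)$, and apply \eqref{sub} and \eqref{scale}. For every $J=J_W$ we obtain
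\[
R_j+R_l\le\ent(Y_k+J)+\ent(Y_{k+1}+J)-\ent(J)+O(1).
\]
Adding $R_i\le\ell-\ent(Y_k+Y_{k+1})+O(1)$ gives
\[
R-\ell\le d(Y_k,J)+d(Y_{k+1},J)-d(Y_k,Y_{k+1})+O(1)\le2d(C,J)+O(1),
\]
where the last step uses the triangle inequality and \eqref{between}. Thus $R-\ell\le\Delta(C)+O(1)$. If $C$ is a progression of rank at most $n$, then Theorem \ref{noise}, \eqref{around}, and \eqref{first} give $R-\ell\le(n+\epsilon)(3\ell-2R)+O(1)$. Equivalently,
\begin{equation}\label{second}
R\le\frac{3(n+\epsilon)+1}{2(n+\epsilon)+1}\,\ell+O(1).
\end{equation}

So far the input distributions have been arbitrary. If the $L_j$ are not all equal, then $n=\min_jL_j$. Take $C=X_j$ for a user attaining the minimum. Then \eqref{second}, with $\epsilon\to0$, is the required bound.

If all $L_j$ equal $L$, apply Lemma \ref{loop} with $W=1$, noting that $V\lesssim M$. In the first alternative, \eqref{second} holds with $n=L-1$. In the second, \eqref{long} and \eqref{first} give $2R\le(3-\frac1{L+1+\epsilon})\ell+O(1)$. Therefore
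\[
\overline r(L,L,L)\le\max\Big\{\frac{3L-2}{2L-1},\ \frac{3L+2}{2L+2}\Big\}.
\]
The maximum is $\frac54$ for $L=1$, and it is the first entry for $L\ge2$. This proves Theorem \ref{three}.

\subsection{$K$-user GIC: $\text{DOF}=\frac{4(K-3)}{3(K-2)}$ is Achievable with One Stream}
The bound $\frac54$ follows from Section \ref{ach3} by silencing all but three users. For the other bound, let $m=K-3\ge1$, $\delta=\frac1{3(m+1)}$, and $\beta=m\delta$, so that $\beta+\delta=\frac13$. Fix $0<\eta<\delta$. We use Khintchine's theorem: for almost every $\theta\in\R^k$ and every $\epsilon>0$, $\max_i\|n\theta_i\|\gtrsim n^{-1/k-\epsilon}$ for all $n\ge1$.

Users 1, 2, and 3 use the direction $T=M^{1-\beta}$ and the size $Q=\lfloor M^{\beta-\eta}\rfloor$. The other users have size $Q'=\lfloor M^{\delta-\eta}\rfloor$. We first choose lattices at their receivers, and then their directions.

For each $i\ge4$, Dirichlet's theorem gives a positive integer $n_i\lesssim M^{2/3}$ with $\|n_ih_{ij}/h_{i1}\|\lesssim M^{-1/3}$ for $j=2,3$. For almost all gains, $n_i\gtrsim M^{2/3-\eta}$. Put $D_i=|h_{i1}|T/n_i$. Then
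\[
M^\delta\lesssim D_i\lesssim M^{\delta+\eta},\qquad \|h_{ij}T/D_i\|\lesssim M^{-1/3}\quad(j=1,2,3).
\]

For each $j\ge4$, take $T_j=T(k_j+G_0k_j')/h_{3j}$. Here $(k_j,k_j')$ is a nonzero integer pair of size $O(M^{\beta-\delta})$ such that
\[
\|h_{ij}T_j/D_i\|\le M^{-2\delta}\qquad\text{for all } i\ge4,\ i\ne j.
\]
Such a pair exists by the pigeonhole principle, since there are $m-1$ conditions and $2(\beta-\delta)=2\delta(m-1)$. We have $|T_j|\lesssim M^{1-\delta}$, so the power is $O(P)$. Khintchine's theorem for $G_0$ gives $|T_j|\gtrsim M^{1-2\beta}\ge M^{1/3}$.

It remains to check \eqref{room}. At Receiver $i\ge4$, the distance from the interference to $D_i\Z$ is
\[
O\big(D_i(M^{-1/3}Q+M^{-2\delta}Q')\big)=O(1),
\]
and $Q'/D_i\lesssim M^{-\eta}$. At Receivers 1 and 2, the interference lies in $\mathcal S+T\Z$, where $\mathcal S$ is the set of contributions of Users $4,\dots,K$. At Receiver 3 it lies in $\mathcal S+T\Z$, where $\mathcal S$ consists of the numbers $G_0Tv$ with integers $|v|\lesssim M^\beta$. In all three cases $|\mathcal S-\mathcal S|\lesssim M^\beta$, and $M^\beta Q/T\le M^{3\beta-1-\eta}\le M^{-\eta}$.

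By Lemma \ref{sep}, the total DOF approaches $3\beta+m\delta=\frac{4m}{3(m+1)}$ as $\eta\to0$.

\subsection{$K$-user GIC: The DOF is at Most $2L$}
Expand each $R_i$ over the streams of User $i$ by the chain rule, and keep the stream with the largest term. Reveal all discarded streams to all receivers. By independence, the resulting single-stream scheme has rates at least $R_i/L$. It therefore suffices to treat $L=1$.

Let $V_j=Q_j|T_j|\lesssim M$, and ignore silent users. If $0<|T_j|<1$, then $X_j$ is equivalent to the progression with direction $1$ and size $\lceil V_j\rceil$. By \eqref{rate} and Lemma \ref{prog}(b), we may thus assume $|T_j|\ge1$.

The proof is an arithmetic analog of counting equations and variables in MIMO alignment \cite{YGJK,BCT}. We first show that a positive rate forces many Diophantine conditions.

\begin{lemma}\label{dual}
For fixed $\epsilon>0$ and large $M$, the set
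\[
\Xi_i=\{\xi:\ |\xi|\le M^\epsilon,\ \|\xi h_{ij}T_j\|\le M^\epsilon/Q_j\text{ for all }j\ne i\}
\]
contains $\gtrsim e^{R_i}$ points that are $1/V_i$-separated.
\end{lemma}

\begin{IEEEproof}
Let $A=\sum_{j\ne i}h_{ij}x_j+J_1$ and $\psi(\xi)=\mathbb Ee^{2\pi\mathrm i\xi A}$. The function $\psi$ is a product of normalized Dirichlet kernels and a sinc function. So it is real, $\int\psi^2\le1$, and $|\psi|\le M^{-\epsilon}$ outside $\Xi_i$.

Fix an integer $k\ge1+1/\epsilon$, and let $f$ be the density of a sum of $2k$ copies of $A$. It is supported in $[A]_{2k}$, so
\[
\int\psi^{2k}=f(0)=\max f\gtrsim e^{-\ent(A)}\gtrsim M^{-1}.
\]
The complement of $\Xi_i$ contributes at most $M^{-2}$. Hence $\int_{\Xi_i}\psi^{2k}\gtrsim e^{-\ent(A)}$.

Let $\kappa$ be the density of a sum of two copies of $J_{V_i/4}$. Its transform $\hat\kappa$, normalized like $\psi$, is nonnegative and is at least $4/\pi^2$ on $[-1/V_i,1/V_i]$. For every $\xi_0$, Parseval's identity gives
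\[
\int_{|\xi-\xi_0|\le1/V_i}\psi^{2k}\lesssim\int\psi(\xi)^{2k}\hat\kappa(\xi-\xi_0)\,d\xi\le(f*\kappa)(0)\lesssim e^{-\ent(A+J_{V_i})}\lesssim e^{-\ent(A)-R_i}.
\]
The last two steps use Lemma \ref{prog}, the relation $h_{ii}X_i\preceq J_{V_i}$, and \eqref{rate}. Such intervals around a maximal separated subset cover $\Xi_i$, and the claim follows.
\end{IEEEproof}

Consider a sequence of schemes along which $R_i/\ell\to r_i$. Silence the users with $r_i=0$; this does not reduce the other rates. Apply Lemma \ref{dual} with $\epsilon\to0$ sufficiently slowly. Discard the frequencies with $|\xi|<1/V_i$, and keep the most populated of the $O(\ell)$ dyadic ranges of $|\xi|$. On a subsequence, there are exponents with $0<r_j\le q_j\le p_j\le1$ and $0\le t_j<p_j$ such that
\begin{description}
\item[C1] $V_j=M^{p_j+o(1)}$ and $Q_j=M^{q_j+o(1)}$;
\item[C2] Receiver $i$ has at least $M^{r_i-o(1)}$ frequencies $\xi$, which are $1/V_i$-separated and satisfy $|\xi|=M^{-t_i+o(1)}$;
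\item[C3] each of them satisfies $\|\xi h_{ij}T_j\|\le M^{-q_j+o(1)}$ for all active $j\ne i$.
\end{description}
The strict inequality $t_i<p_i$ holds because C2 forces $r_i\le p_i-t_i$. Call the active set together with these exponents a \emph{pattern} of the channel.

\begin{lemma}\label{count}
For almost every channel, each of its patterns satisfies, for all $0\le a<b\le1$,
\begin{equation}\label{window}
\sum_{i:\,a\le t_i<b}\Big(\sum_{j:\,t_i<p_j\le b}r_j-(b-t_i)\Big)\le\sum_{j:\,a<p_j\le b}(p_j-a).
\end{equation}
\end{lemma}

\begin{IEEEproof}
It suffices to take the gains independent and uniform on $c^{-1}\le|h|\le c$, for each integer $c\ge2$. Fix exponents that violate \eqref{window} for some $a,b$. We bound the probability that C1--C3 can be met at a given $M$, with each $o(1)$ replaced by an error of at most $\eta$. Here $\eta$ is small in terms of the fixed exponents.

For $a<p_j\le b$, round $T_j$ to the grid $M^{a-q_j}\Z$. There are at most $M^{p_j-a+O(\eta)}$ possible results. For $a\le t_i<b$, round the frequencies of Receiver $i$ to $M^{-b}\Z$. They fall in a fixed set of at most $M^{b-t_i+O(\eta)}$ points. Both roundings preserve orders of magnitude, and they preserve C3 for these indices with error $O(\eta)$. At least one rounded frequency remains. If $p_i\le b$, then at least $M^{r_i-O(\eta)}$ distinct ones remain.

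Fix the rounded directions and one possible rounded frequency $\xi$ of Receiver $i$. Let $j\ne i$ satisfy $t_i<p_j\le b$, and put $\theta=\xi T_j$. Then $|\theta|=M^{p_j-t_i-q_j+O(\eta)}$, which exceeds the tolerance $M^{-q_j+O(\eta)}$ in C3 by a positive power of $M$. So C3 requires $\theta h_{ij}$ to be near one of $O(|\theta|)$ \emph{nonzero} integers. This has probability at most $M^{-q_j+O(\eta)}\le M^{-r_j+O(\eta)}$, independently over $j$.

By Markov's inequality, Receiver $i$ has the required number of rounded frequencies with probability at most
\[
M^{\,b-t_i-\sum_{j:\,t_i<p_j\le b}r_j+O(\eta)}.
\]
The term $j=i$, present exactly when $p_i\le b$, comes from that required number. Different receivers involve independent gains. A union bound over the rounded directions therefore gives total probability at most $M^{-\gamma+O(\eta)}$, where $\gamma>0$ is the amount by which \eqref{window} fails. For small $\eta$, this is summable over dyadic $M$.

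By the Borel--Cantelli lemma, almost every channel has no pattern within $\eta/2$ of the fixed exponents. Countably many such neighborhoods cover all violating exponents.
\end{IEEEproof}

If all $p_j=1$ and all $t_i=0$, then \eqref{window} with $a=0$, $b=1$ already gives $\sum_jr_j\le2$. For general power levels, we average \eqref{window} over the windows $(a,b)$.

Let $\zeta_0>\dots>\zeta_m$ be the distinct values among the $p_j$ and $t_j$. Cell $k$ is the interval $(\zeta_k,\zeta_{k-1})$, of length $\lambda_k$. Let $\sigma_k$ count the users with $p_j=\zeta_{k-1}$, and let $\rho_k$ be the sum of their $r_j$. Let $\tau_k$ count the users with $t_j=\zeta_k$. For $a=\zeta_\beta$ and $b=\zeta_{\alpha-1}$, inequality \eqref{window} reads
\begin{equation}\label{cells}
\sum_{k=\alpha}^\beta(\rho_k-\lambda_k)(\tau_k+\dots+\tau_\beta)\le\sum_{k=\alpha}^\beta\lambda_k(\sigma_\alpha+\dots+\sigma_k).
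\end{equation}
We show that $\sum_k\rho_k\le2\sum_k\lambda_k$.

Let $n_k$ count the intervals $(t_j,p_j)$ that contain Cell $k$. If some $n_k=0$, the two sides of that cell can be treated separately. So assume $n_k\ge1$ for all $k$. We have $n_1=\sigma_1$, $n_m=\tau_m$, and $n_k-\tau_k=n_{k+1}-\sigma_{k+1}\ge0$. Define $\pi_m=0$, $\omega_1=1/n_1$, and for $1\le k<m$
\[
\pi_k=\frac{n_k-\tau_k}{n_{k+1}}\in[0,1],\qquad
\omega_{k+1}=\frac1{n_{k+1}}-\frac{\pi_k}{n_k}=\frac{\tau_k}{n_kn_{k+1}}\ge0 .
\]
Write $\Pi_{\alpha\beta}=\pi_\alpha\cdots\pi_{\beta-1}$, with $\Pi_{\alpha\alpha}=1$. Since $\sigma_{k+1}/n_{k+1}+\pi_k=1$, upward induction on $k$ gives
\[
\sum_{\alpha\le k}\omega_\alpha\Pi_{\alpha k}=\frac1{n_k},\qquad
\sum_{\alpha\le k}\omega_\alpha\Pi_{\alpha k}(\sigma_\alpha+\dots+\sigma_k)=1 .
\]
Since $\tau_k+\pi_kn_{k+1}=n_k$, downward induction gives
\[
\sum_{\beta\ge k}\Pi_{k\beta}(1-\pi_\beta)=1,\qquad
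\sum_{\beta\ge k}\Pi_{k\beta}(1-\pi_\beta)(\tau_k+\dots+\tau_\beta)=n_k .
\]
Multiply \eqref{cells} by $\omega_\alpha\Pi_{\alpha\beta}(1-\pi_\beta)\ge0$, and sum over $\alpha\le\beta$. Because $\Pi_{\alpha\beta}=\Pi_{\alpha k}\Pi_{k\beta}$, the four identities reduce the result to $\sum_k(\rho_k-\lambda_k)\le\sum_k\lambda_k$. Hence
\[
\sum_jr_j=\sum_k\rho_k\le2\sum_k\lambda_k\le2,
\]
which completes the proof of Theorem \ref{many}.

\end{document}
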